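# ShuntVerification: Lossless Sequence-Level Verification for Arbitrarily Pruned Stochastic Draft Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding benefits both from sampled drafts and from trees whose shape adapts to the drafted tokens. Hu, Weng, Zhang and Yairi proved that RheoSampling combines the two without changing the output distribution. Their theorem allows one sampled token per node, constrains the score of that token, and verifies one layer at a time. We remove all three restrictions. Our verifier, ShuntVerification, is lossless for arbitrary candidate pools and arbitrary expansion and pruning rules. It lends probability mass that has permanently left the tree to branches that are still growing. On RheoSampling's own trees, with no additional model calls, it accepts every prefix at least as often as RheoVerification. On a family of such trees of depth $D$, it accepts at least $D/22$ tokens in expectation, while every layer-wise verifier accepts at most $18$, and Traversal Verification and UniVer accept at most $3$. We also prove that no verifier unaware of the pruning rule improves on it uniformly.

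## 1 Introduction

A large language model needs one forward pass per generated token. Speculative decoding [2, 3] reduces this cost by checking several drafted tokens in one pass, and dynamic trees such as EAGLE-2 [4] direct the drafts toward promising continuations. When drafts are sampled, the tree's shape depends on the samples, and verification can become biased.

RheoSampling [1, Theorem 1] avoids the bias by giving one sampled token per node a score that does not reveal its identity. DySpec [5] and TreeSpark [6] allow several samples, provided each slot is admitted before it is filled. DICE [7] allows any tree policy by sharing Gumbel noise with the target. All of these verify layer by layer, which is suboptimal even on a chain [9].

Sequence-level verifiers [10, 11] do better on fixed trees. However, the losslessness theorem of UniVer [11] assumes that different branches are generated conditionally independently, and global pruning violates this. Tsubame [12] therefore freezes the shape and drafts a second time. We show that there is a further difficulty: on a dynamic tree, these verifiers can lose an unbounded factor against layer-wise verification.

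We propose **ShuntVerification**, which keeps the sequence-level gain and never loses to the layer-wise verifier it starts from. We prove four results.

- **Losslessness without a proxy condition.** Any pool distribution and any pruning rule are allowed. For expand-then-rerank trees, this includes the token-dependent proxies that break RheoVerification, and no state is carried between rounds (Theorem 1).
- **Dominance for every prefix.** Each prefix is accepted at least as often as under layer-wise verification. This applies to the verifiers of [1, 5, 6, 7], each on its own trees (Theorem 2).
- **A gap of the largest possible order.** On one family of RheoSampling trees, the accepted length rises from $O(1)$ for the earlier layer-wise and sequence-level verifiers to $\Omega(D)$ (Theorem 4).
- **No uniform improvement.** Among lossless verifiers that do not know the pruning rule, a gain over ours on one drafter forces a loss on another (Theorem 5).

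## 2 Preliminaries

### 2.1 Tree-Based Speculative Decoding

Let $\mathcal V$ be a finite vocabulary and $p(\cdot\mid u)$ the target distribution after a word $u$. Write $[u]$ for the set of infinite sequences starting with $u$, and abbreviate $\mu([u])$ to $\mu(u)$. Let $P_u$ be the law of $u$ followed by sampling from the target, and put $P=P_\varnothing$.

A *tree* $T$ is a finite prefix-closed set of words. One target pass returns $p(\cdot\mid u)$ for all $u\in T$. An *exit word* is a word $uv\notin T$ with $u\in T$ and $v\in\mathcal V$. The cylinders of the exit words partition the sequence space. A verifier outputs an exit word and *accepts* the non-root nodes of $T$ along it. We write $\tau$ for the expected number of accepted nodes.

A **score-based tree** has width $K$, depth $D$ and budget $R$. Each word $u$ has an independent draw $\xi_u$. This draw determines an ordered pool of at most $K$ distinct tokens and a proxy in $[0,1]$ for each slot. A node's score is the product of the proxies on its path. Nodes are ranked by decreasing score, then by increasing depth, then lexicographically by slot positions. At each depth below $D$, the best $K$ nodes are expanded. The tree $T$ consists of the root and the best $R$ other nodes.

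RheoSampling is a special case. Its pool lists the $m$ tokens $x_1,\dots,x_m$ most likely under the draft distribution $q$ (the *leads*), then a sample $Y$ from the normalized remainder $\tilde q$, then the most likely unused tokens (the *fills*). Leads and fills have their $q$-values as proxies. The sampled slot has proxy $\min\{q(x_m),1-\sum_{i\le m}q(x_i)\}$, read as $\max_v q(v)$ when $m=0$. This proxy is independent of $Y$ and at least that of every fill.

### 2.2 Sampling and Verification Strategies

A *kernel* for a draw $\xi$ is a rule that turns any distribution $p(\cdot\mid u)$ into distributions $\lambda^u_\xi$ on $\mathcal V$ with $\mathbb E\lambda^u_\xi=p(\cdot\mid u)$. Three examples matter here.

1. When its sampled slot survives, RheoVerification uses
$$\lambda_Y=\alpha\,\delta_Y+(1-\alpha)\operatorname{norm}\big((p-\tilde q)_+\big),\qquad \alpha=\min\{1,p(Y)/\tilde q(Y)\}.\tag{1}$$
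Otherwise it samples from $p$.
2. For recursive rejection sampling [5, 6], $\xi$ is the entire ordered list of potential siblings. A rejected token has residual probability zero, so unused later siblings do not affect the probability of returning an earlier one.
3. For Gumbel coupling [7, 15], $\lambda^u_\xi$ is the point mass at $\arg\max_v(\log p(v\mid u)+\xi(v))$.

*Layer-wise verification* walks down from the root. It uses $\lambda^u_\xi$ at words that have a draw and $p(\cdot\mid u)$ at all other words. Let $\Lambda(y)$ be the product of these transition probabilities along $y$. The walk accepts $y$ with probability $\mathbb E[\mathbf 1\{y\in T\}\Lambda(y)]$.

## 3 Method

### 3.1 Two Obstacles on Dynamic Trees

**Forgetting a pruned sample.** RheoVerification uses $Y$ only if its slot survives, so survival must be independent of $Y$. But (1) needs the target distribution only at the parent. We therefore keep using $Y$ after its slot is pruned. If the verifier selects a pruned token, that token ends the round.

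**Borrowing from a growing branch.** Sequence-level verification raises one branch's probability for some draws and lowers it for others. The other branches absorb the difference. A dynamic tree may then spend its budget on exactly the branch that has lost its mass. We borrow only from sequences whose accepted length is already final.

### 3.2 Drafting as a Sequence of Commitments

A **drafter** maintains a tree $S$, initially the root alone. The root starts locked and unopened. The drafter takes a bounded number of the following actions, each chosen from the history without access to $p$.

- **Open** a set $A$ of unopened nodes. The drafter announces the law of a fresh draw $\xi$, a kernel for each $u\in A$, and sets $C(\xi)\subseteq B:=\{uv:u\in A,\ v\in\mathcal V\}$. It then samples $\xi$ and adds $C(\xi)$ to $S$.
- **Lock** a node whose parent is locked. This is a promise to keep the node.
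- **Drop** an unlocked node together with its descendants.

The final tree is $T$. We condition on any private randomness of the drafter. Any bounded expansion followed by any pruning rule fits this model, since the drafter may open first and drop afterwards. Opening several nodes at once covers noise shared across a layer.

A drafter is **eager** if it opens only locked nodes. Every score-based tree has an eager description (Lemma 8). That description rereads existing draws in rank order, so it needs no new draft passes.

### 3.3 ShuntVerification: Lending Settled Mass

After the target pass, the verifier goes through the history and updates a probability measure $\mu$ on sequences, starting from $\mu=P$. The **reserve** $Z$ is the set of sequences whose longest prefix in $S$ is both locked and opened. No later action changes their accepted length.

Locks and drops leave $\mu$ unchanged. An opening updates it as follows, where $[A]=\bigcup_{u\in A}[u]$ and $Z$ is taken just before the opening.

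> **Algorithm 1: one opening in ShuntVerification**
>
> Put $\ell_\xi(uv)=\mu(u)\lambda^u_\xi(v)$ for $uv\in B$.
>
> **Plain step**, if some node of $A$ is unlocked. Replace $\mu$ by
> $$\mu^\xi=\mu|_{[A]^c}+\sum_{x\in B}\ell_\xi(x)P_x .$$
>
> **Transfer step**, if all nodes of $A$ are locked.
>
> 1. Put $w=\mu([A])$ and $d=\mu(Z)$. For every possible $\xi$ and every $x\in B$, set
> $$a_\xi(x)=\ell_\xi(x)\mathbf 1\{x\in C(\xi)\},\quad c_\xi=w+d-\sum_{x\in B}a_\xi(x),\quad g(x)=\mu(x)-\mathbb E a_\xi(x).$$
> 2. For each $x\in B$ in a fixed order:
>    - Put $s=\mathbb E[c_\xi\mathbf 1\{x\in C(\xi)\}]$ and $\theta=\min\{1,g(x)/s\}$, with $\theta=1$ if $s=0$.
>    - For every $\xi$ with $x\in C(\xi)$, move the amount $\theta c_\xi$ from $c_\xi$ to $a_\xi(x)$.
>    - Decrease $g(x)$ by $\theta s$.
> 3. Put $G=\sum_x g(x)$. For the realized $\xi$, replace $\mu$ by
> $$\mu^\xi=\mu|_{([A]\cup Z)^c}+\sum_{x\in B}a_\xi(x)P_x+\frac{c_\xi}{d+G}\Big(\mu|_Z+\sum_{x\in B}g(x)P_x\Big).\tag{2}$$
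> Omit the last term if $d+G=0$.

At the end, the verifier outputs each exit word $o$ with probability $\mu(o)$.

Here $c_\xi$ is the mass still available under the draw $\xi$, and $g(x)$ is the mass of $x$ that is not yet accepted. Step 2 is a greedy fractional matching between them. Given the sets $C(\xi)$ and the kernel values on them, Steps 1 and 2 take $O(K|\mathcal V|)$ arithmetic operations for a RheoSampling pool.

## 4 Theoretical Guarantees

**Losslessness.** Define $p'(\cdot\mid u)=\lambda^u_\xi$ if $u$ was opened with draw $\xi$ and later dropped. For all other words, put $p'(\cdot\mid u)=p(\cdot\mid u)$.

**Theorem 1 (Losslessness under arbitrary pruning).** *For every target and every drafter, the following hold.*

*(a) ShuntVerification needs $p(\cdot\mid u)$ only for $u\in T$.*

*(b) Continue its output by sampling from $p'$, or by further rounds with target $p'$. Then, for every $L$ and every $\mathbf{Seq}\in\mathcal V^L$,*
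$$\Pr(\text{the first }L\text{ tokens equal }\mathbf{Seq})=P(\mathbf{Seq}).$$

*(c) For an eager drafter, $p'=p$. This covers every score-based tree, with any number of sampled tokens and any proxies in $[0,1]$, however they depend on those tokens.*

**Proof sketch.** Each update has mean $\mu$, so $\mu$ is a martingale whatever the drafter does next. Transfers involve only locked nodes, whose target distributions are available. In a score-based tree a parent outranks its children, so a node's survival is decided before its own draw is read. Appendix A gives the details.

**Acceptance.** The next result compares verifiers on the same random tree.

**Theorem 2 (Dominance).** *For every target, every drafter and every nonempty word $y$,*
$$\Pr(\text{ShuntVerification accepts }y)\ \ge\ \mathbb E[\mathbf 1\{y\in T\}\Lambda(y)].$$
*Hence its accepted length stochastically dominates that of layer-wise verification with the same kernels. For RheoSampling trees with kernel (1), the right side is exactly the probability that RheoVerification accepts $y$.*

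**Remark 3 (The local gain).** Consider a transfer step at one node $u$, with kernel (1) and an unpruned RheoSampling pool. Let $v$ lie outside the top $K$ draft tokens. It is in the pool only when $Y=v$. The other tokens of that pool belong to every pool and so have $g=0$. Step 2 therefore gives
$$a_v(uv)=\min\{w+d,\ w\,p(v)/\tilde q(v)\}.\tag{3}$$
For $w>0$, the tail term $\min\{p(v),\tilde q(v)\}$ in the single-layer formula of [1] thus becomes $\min\{p(v),(1+d/w)\tilde q(v)\}$. On a sampled chain, $w+d=1$ and (3) holds for every token. This is the recursion of Block Verification [9].

**Theorem 4 (Separation).** *For every $D\ge3$, there are $p$ and $q$ on five tokens for which the RheoSampling tree with $K=3$, $m=1$ and $R=9D-6$ satisfies:*

- *$\tau\ge D/22$ for ShuntVerification with kernel (1);*
- *$\tau\le18$ for layer-wise verification with any kernels, including RheoVerification;*
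- *$\tau\le3$ for UniVer and Traversal Verification, with the lead slot visited first.*

*For a second target with the same draft model, RheoVerification has $\tau\ge D/4$, while UniVer and Traversal Verification still have $\tau\le3$.*

**The limit of improvement.** Call a verifier *rule-blind* if, given $p$, the law of its exit word depends only on the realized history. It may read all of $p$, but it does not know what the drafter would have done after other draws. ShuntVerification is rule-blind. In the next theorem, draws take finitely many values and outputs are continued from $p$.

**Theorem 5 (Optimality).** *Fix $p$ and a rule-blind verifier $W$.*

*(a) Suppose that, for every eager drafter, $W$ is lossless and $\tau_W\ge\tau_{\rm Shunt}$. Then $\tau_W=\tau_{\rm Shunt}$ for every eager drafter.*

*(b) Suppose that $W$ is lossless for every drafter. Given any history and any unlocked node $u$, its continued output, conditioned on passing through $u$, has law $P_u$.*

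Part (b) explains the role of $p'$. Under unrestricted pruning, a rule-blind verifier that always restarts from $p$ cannot couple its output to any draw below an unlocked node. Appendix B proves Theorems 2, 4 and 5.

## 5 Exact Examples

### 5.1 A Proxy That Breaks RheoVerification

Take the counterexample of [1, Section 4]: $q=(0.5,0.3,0.2)$ on tokens $1,2,3$, with $K=3$, $m=1$, $D=1$, $R=2$ and proxy $0.25$. Choose $p=(0.2,0.3,0.5)$. The first output token has the following laws.

| Draw | Sampled slot | RheoVerification | ShuntVerification |
|---|---|---|---|
| $Y=2$, probability $0.6$ | kept | $(1/3,1/2,1/6)$ | $(1/3,1/2,1/6)$ |
| $Y=3$, probability $0.4$ | pruned | $(0.2,0.3,0.5)$ | $(0,0,1)$ |
| Average | | $(0.28,0.42,0.30)$ | $(0.2,0.3,0.5)$ |

### 5.2 The Separating Instance

Let $\mathcal V=\{0,1,2,3,4\}$ and $\varepsilon_i=8/(i+32)$. Break ties in $q$ toward the smaller token. Call $10x$ a *spine word* if $x\in\{1,2,3,4\}^*$.

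| Word $u$ | $q(\cdot\mid u)$ | $p(\cdot\mid u)$ |
|---|---|---|
| $\varnothing$ | $(\frac23,\frac13,0,0,0)$ | $(\frac12,\frac12,0,0,0)$ |
| $0$ | $(\frac12,\frac14,\frac14,0,0)$ | $\delta_1$ |
| $1$ | $(\frac34,\frac14,0,0,0)$ | $\delta_0$ |
| $02$ | $(\frac13,\frac13,\frac13,0,0)$ | $\delta_0$ |
| spine word of length $i+1$ | $(\frac13,\frac16,\frac16,\frac16,\frac16)$ | $(0,\frac14,\frac14,\frac{1+\varepsilon_i}4,\frac{1-\varepsilon_i}4)$ |
| any other word | uniform | $\delta_0$ |

Layer-wise verification pays for $\sum\varepsilon_i=\infty$ along the spine, whereas ShuntVerification pays only for $\sum\varepsilon_i^2<\infty$. The tree grows a long spine exactly when UniVer and Traversal Verification have moved all their mass to the other branch.

## 6 Related Work

**Dynamic trees with sampled tokens.** Our starting point is [1]. Admitting a token before seeing it is the principle behind [5, 6] and the non-anticipation condition of DSpark [14]. DICE [7] and Pando [8] couple trees to sampling noise, an idea used for chains by Daliri, Musco and Suresh [15]. DICE already proves losslessness for arbitrary tree policies under its token-level Gumbel verifier, and it carries unused draws between rounds. Our $p'$ plays the same role. The addition here is a sequence-level verifier for arbitrary kernels, with a dominance guarantee. The relation between reranking and best-first search in Lemma 8 is standard; compare [5].

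**Sequence-level verification.** Using rejection mass to restore a prefix's acceptance probability is the idea of Block Verification [9]. Traversal Verification [10] and UniVer [11] extend it to trees, and UniVer proves a dominance result under its independence assumption. Our reserve adapts their virtual rejection outcome, but draws only on settled mass. Oda et al. [13] run Traversal Verification on best-first trees and state that it is lossless for their construction. Proposition 10 proves a general version of that statement, in the spirit of optional sampling over directed sets [16]. Theorem 4 shows that such verifiers can nevertheless accept very few tokens.

## 7 Conclusion

Lossless verification of a stochastic dynamic tree requires neither a restricted proxy nor a layer-by-layer walk. Keeping the conditional output law a martingale handles every pruning rule. Lending only settled mass then gives a sequence-level gain without lowering the acceptance probability of any prefix.

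## Appendix A: Losslessness of ShuntVerification

### A.1 Setup and Notation

Pad the drafter with idle actions so that it takes exactly $N$ actions. Let $\mathcal F_t$ be the history after $t$ actions and $\mu_t$ the corresponding measure. Statements about draws hold almost surely. For finite draws, we discard values of probability zero. The *birth mass* $b(x)$ is the value of $\mu(x)$ just after the node $x$ is created, with $b(\varnothing)=1$.

Unopened nodes are leaves, and the locked nodes form a prefix-closed set. Consequently,
$$[x]\cap Z=\emptyset\quad\text{for every }x\in S\text{ that is unopened or unlocked}.\tag{4}$$
For an eager drafter, $Z$ is exactly the complement of the cylinders of the unopened nodes.

### A.2 Structural Properties of the Update

**Lemma 6 (Martingale property).** *The $\mu_t$ are probability measures and form a martingale. For each unopened node $u$, we have $\mu_t|_{[u]}=\mu_t(u)P_u$. At the end of each transfer step,*
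$$c_\xi\,g(x)=0\quad\text{whenever }x\in C(\xi).\tag{5}$$

*Proof.* We use induction on $t$, and only openings need attention. By the induction hypothesis,
$$\mu|_{[A]}=\sum_{x\in B}\mu(x)P_x,\qquad \mathbb E\ell_\xi(x)=\mu(x),\qquad \sum_{x\in B}\ell_\xi(x)=\mu([A]).$$
A plain step therefore yields a probability measure with mean $\mu$.

In a transfer step, $a$, $c$ and $g$ start nonnegative. They stay so because $\theta\le1$ and $\theta s\le g(x)$. Each iteration also preserves
$$\sum_xa_\xi(x)+c_\xi=w+d,\qquad \mathbb Ea_\xi(x)+g(x)=\mu(x).\tag{6}$$
The sets $[A]$ and $Z$ are disjoint by (4), so the first identity shows that (2) has total mass one. The two identities together give $\mathbb Ec_\xi=d+G$. In particular, $c_\xi=0$ when the last term of (2) is omitted. Averaging (2) and applying the second identity gives $\mathbb E\mu^\xi=\mu$.

When $x$ is processed, either $\theta<1$ and $g(x)$ becomes zero, or $\theta=1$ and $c_\xi$ becomes zero for every $\xi$ with $x\in C(\xi)$. Neither quantity increases later, which proves (5).

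In both kinds of step, the measure on a new node $x$ is a multiple of $P_x$. By (4), the measure on an unopened node outside $A$ is unchanged. ∎

**Lemma 7 (Protected mass).** *While $x\in S$, we have $\mu_t(x)=b(x)$ as long as $x$ is unopened or unlocked. Moreover, $b(x)\ge\Lambda(x)$.*

*Proof.* Consider an opening after the creation of $x$. No proper ancestor of $x$ lies in $A$, so each $[u]$ with $u\in A$ is inside $[x]$ or disjoint from it. A plain step preserves each $\mu(u)$, and hence preserves $\mu(x)$.

If $x$ is unopened or unlocked after a transfer step, then $A$ contains neither $x$ nor a descendant of $x$. By (4), $[x]$ is disjoint from $[A]\cup Z$, so its mass is unchanged.

Thus $u$ has mass $b(u)$ just before it is opened. Both steps give each new child $uv$ mass at least $\ell_\xi(uv)=b(u)\lambda^u_\xi(v)$. Induction on depth yields $b\ge\Lambda$. ∎

**Lemma 8 (Reranking is eager).** *Every score-based tree is produced by an eager drafter that opens one node at a time.*

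*Proof.* Fix all draws and let $U$ be the unpruned tree. Open the root. Then repeat the following $R$ times, or until no unlocked node remains:

- Lock the best unlocked node.
- Open it if its depth is below $D$ and it is among the first $K$ nodes locked at that depth.

At each opening, keep only the best $R$ non-root nodes among the current nodes and the new pool. The kept new nodes form $C(\xi)$, and displaced nodes are dropped.

We claim that after $j$ rounds the locked non-root nodes are the best $j$ nodes of $U$, and that the opened ones among them are exactly those expanded in $U$. Assume this for some $j<R$. All nodes revealed so far then belong to $U$.

Let $x$ be the next node of $U$ in rank order. Proxies are at most one and ties favor smaller depth, so the parent of $x$ outranks it. That parent is therefore locked and opened, and $x$ has been revealed. Since $x$ is among the best $R$ nodes of $U$, it is never displaced. Hence $x$ is locked next. All better nodes at its depth are already locked, so the opening test agrees with the expansion rule of $U$. This proves the claim, and the final tree is $T$.

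Each opening is chosen using only draws at previously opened words. By independence, the next draw has its announced law given the history. ∎

### A.3 Proof of Theorem 1

**(a)** Fix the history and track only the numbers $\mu_t(o)$ for the exit words $o$ of $T$. Their initial values are products of target probabilities at nodes of $T$.

An opened node $u\notin T$ was never locked, so it is opened in a plain step. Its cylinder lies inside one exit cylinder and keeps its mass. This part of the step changes no tracked number.

For $u\in T$, the sets $[u]$ and $[uv]$ are unions of exit cylinders. The reserve is also such a union: it consists of cylinders $[xv]$ with $x$ locked and opened and $xv\notin S$, and such a word $xv$ can never enter the tree later. The remaining updates therefore use only tracked numbers, kernels at nodes of $T$, and values $P_{uv}(o)$. All of these are determined by the history and by $p(\cdot\mid x)$ for $x\in T$.

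**(b)** Fix an exit word $o$ with $\mu_N(o)>0$. Until its parent is opened, $o$ extends an unopened node, so $\mu|_{[o]}$ is a multiple of $P_o$ by Lemma 6. Opening the parent preserves this form.

Every later transfer step rescales $[o]$ as a whole or leaves it unchanged, since $[o]$ contains no locked node and lies inside or outside $Z$. Opening a word $u$ that equals or extends $o$ is a plain step. It replaces the next-token law at $u$ by $\lambda^u_\xi$ and leaves the other transitions in $[u]$ unchanged. Hence $\mu_N(\cdot\mid[o])$ is the law of $o$ continued from $p'$.

Given the history, the continued output thus has law $\mu_N$. Its unconditional law is $\mathbb E\mu_N=P$ by Lemma 6. Each round emits at least one token, so induction on $L$ lets us replace sampling from $p'$ by further rounds with target $p'$. The distribution $p'(\cdot\mid u)$ is computed from $p(\cdot\mid u)$ and the stored draw when a later round needs it.

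**(c)** An eager drafter never drops an opened node. Now apply Lemma 8. ∎

## Appendix B: The Superiority of ShuntVerification

### B.1 Dominance (Proof of Theorem 2)

Let $\sigma$ be the time at which $y$ is locked, with $\sigma=N$ if this never happens. The event $\{y\in T\}$ belongs to $\mathcal F_\sigma$. On this event, $\mu_\sigma(y)=b(y)$ by Lemma 7, because locking does not change $\mu$. Optional stopping gives
$$\Pr(y\text{ is accepted})=\mathbb E[\mathbf 1\{y\in T\}\mu_N(y)]=\mathbb E[\mathbf 1\{y\in T\}b(y)].\tag{7}$$
The inequality follows from $b(y)\ge\Lambda(y)$. Summing over words of length $n$ compares the probabilities of accepting at least $n$ tokens. The last assertion of the theorem follows from the next lemma.

**Lemma 9.** *Describe a RheoSampling tree as in Lemma 8, use kernel (1), and record slot positions as part of $T$. For every word $y$, the quantity $\mathbb E[\Lambda(y)\mid T]$ is the conditional probability that the continued output of RheoVerification starts with $y$.*

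*Proof.* Fix a value $t$ of $T$. It determines the set $J$ of its expanded nodes whose sampled slot is absent from $t$.

Start from draws that produce $t$, and change $Y_x$ arbitrarily for $x\in J$. Follow the procedure of Lemma 8 with all drops postponed, which does not affect the locking order. The sampled child of each $x\in J$ keeps its score and slot position, and all its fill siblings rank below it. That child was never selected in the original run. By induction, the same nodes are locked in the new run.

So the event $\{T=t\}$ does not depend on $(Y_x)_{x\in J}$. Given this event, those draws are independent with their original laws. Averaging $\Lambda(y)$ replaces the factor at each $x\in J$ by the target probability. The factors at nodes whose sampled slot survives are fixed by $t$. These are exactly the transitions of RheoVerification. ∎

Using plain steps throughout gives $\mathbb E\Lambda(y)=P(y)$, so Lemma 9 also recovers [1, Theorem 1].

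### B.2 Post-Order Verifiers on Dynamic Trees

We first state the verifiers of [10, 11] precisely. Consider an eager drafter that opens one node at a time. Each node has a weight $\pi$, with $\pi(\varnothing)=1$. Opening $u$ produces an allocation $\beta_\xi\ge0$ satisfying
$$\sum_v\beta_\xi(v)\le1,\qquad \mathbb E\beta_\xi(v)=\pi(u)p(v\mid u).$$
For the ordered children $uv_1,\dots,uv_k$, put $r_j=1-\sum_{i\le j}\beta_\xi(v_i)$ and $\pi(uv_j)=\beta_\xi(v_j)/r_{j-1}$, with $0/0=0$. Dropped children are remembered as leaves.

The verifier scans the nodes in post-order. It stops at an unopened node $u$ with probability $\pi(u)$ and continues from the target. At an opened node $u$, it stops with each non-child token $v$ with probability $\beta_\xi(v)/r_k$. This is [11, Algorithm 1]. UniVer gives the sampled token the allocation
$$\beta_Y(Y)=\min\{1,\pi(u)p(Y\mid u)/\tilde q(Y)\}.\tag{8}$$
Traversal Verification is the instance that allocates by recursive rejection [11, Section 4], which we run with each slot's true proposal distribution. It also satisfies (8) when the leads have target probability zero.

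Let $H_u$ be the sub-probability law produced by scanning the subtree of $u$, and write $|H_u|$ for its mass. For unopened $u$, we have $H_u=\pi(u)P_u$. Otherwise,
$$H_u=\sum_{j\le k}\prod_{i<j}(1-|H_{uv_i}|)\,H_{uv_j}+\prod_{i\le k}(1-|H_{uv_i}|)\sum_{v\notin\{v_1,\dots,v_k\}}\frac{\beta_\xi(v)}{r_k}P_{uv}.\tag{9}$$

**Proposition 10.** *Each $H_x$ is a martingale from the creation of $x$ onward. In particular, the verifier is lossless, and $\pi(x)=1$ implies $|H_x|=1$ at all later times.*

*Proof.* Opening $u$ replaces $\pi(u)P_u$ by $\sum_v\beta_\xi(v)P_{uv}$, since the products in (9) telescope. This preserves the mean. Formula (9) is affine in each child's measure when the others are fixed. For an ancestor $x$ of $u$, the measure $H_x$ is therefore an affine function of $H_u$, with coefficients known before the draw. All other measures are unchanged.

Finally, $H_\varnothing$ starts at $P$, and a martingale that starts at one and never exceeds one is constant. ∎

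### B.3 Separation (Proof of Theorem 4)

We use the instance of Section 5.2. Its unpruned tree has $9D-6$ non-root nodes, so all are kept. Its shape is random through the top-$K$ expansion rule.

**The tree.** The nodes $0,1,2$ have scores $2/3,1/3,0$. Let $Y$, uniform on $\{1,2\}$, be the sample at node $0$. The best nodes of depth two are $00$, $0Y$ and $10$, with scores $1/3,1/3,1/4$. Their children have the following scores.

| Parent | Lead | Sampled | Fill |
|---|---|---|---|
| $00$, and $01$ if $Y=1$ | $1/15$ | $1/15$ | $1/15$ |
| $02$ if $Y=2$ | $1/9$ | $1/9$ | $1/9$ |
| $10$ | $1/12$ | $1/12$ | $1/24$ |

If $Y=2$, only children of $02$ are expanded at depth three. If $Y=1$, the expanded nodes are the lead and sampled children of $10$, together with $000$.

Suppose $Y=1$. We claim that at each depth from three onward, the lead and sampled children of the current spine node share a score $s$, and all other nodes score less. At the next depth, the sampled child's children score $s/3,s/3,s/6$, and the lead child's children score $s/5$. All other nodes score below $s/3$, since their proxies are at most $1/3$. This proves the claim by induction.

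So, given $Y=1$, the tree contains $s_n=10Y_1\cdots Y_n$ for $0\le n\le D-2$, where the $Y_i$ are independent and uniform on $\{1,2,3,4\}$.

The word $010$ is never expanded. The only non-root nodes of positive target probability are therefore $0$, $01$, $010$, $1$ and spine words. A lossless verifier accepts no others.

**Post-order verifiers.** If $Y=2$, all these nodes have depth at most three. Now suppose $Y=1$. The root's draw is deterministic, so $\pi(0)=1/2$, and (8) gives $\pi(01)=1$. By Proposition 10, the scan stops within the subtree of $0$. In both cases at most three nodes are accepted.

**Layer-wise verifiers.** At a spine word of length $i+1$, token $3$ is in the pool with probability $1/4$, but has target probability $(1+\varepsilon_i)/4$. Under any kernel, the walk leaves the tree there with probability at least $\varepsilon_i/4$. Each of $0,01,010,1,10$ is accepted with probability at most $1/2$. Hence
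$$\tau\le\frac52+\frac12\sum_{n\ge1}\prod_{i\le n}\frac{i+30}{i+32}=\frac52+\frac12\sum_{n\ge1}\frac{31\cdot32}{(n+31)(n+32)}=18.$$

**ShuntVerification.** Condition on $Y=1$. We first bound the mass on the other unopened nodes at the moment some $s_n$ is opened.

- Words of target probability zero have mass zero, by Lemma 6.
- A fill child of any $s_j$ has a token $v\in\{1,2\}$ with $p(v)=\tilde q(v)$. It has $\ell_\xi=0$ and $g=0$, so its birth mass is zero. The same then holds for its descendants.
- At most one of $0,01,010$ is an unopened node, and its mass is at most $1/2$. Indeed, node $0$ is opened directly after the root, when $d=0$, so $b(01)\le1/2$. At $01$ the target is concentrated on the lead, so $g=0$ and $b(010)=b(01)$.

Thus $w+d\ge1/2$ whenever some $s_n$ is opened.

Put $w_n=b(s_n)$ and $\rho_n=4p(Y_n\mid s_{n-1})$. Then $w_0=1/2$, and
$$w_n\ge\min\{1/2,\ \rho_nw_{n-1}\}.$$
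For $Y_n\in\{3,4\}$ this follows from (3). For $Y_n\in\{1,2\}$ we have $\rho_n=1$ and $w_n=w_{n-1}$.

Let $M_n=\prod_{i\le n}\rho_i$ and $M_n^*=\max_{0\le j\le n}M_j$. Since $\min\{1,M_n/M^*_{n-1}\}=M_n/M_n^*$, induction gives $w_n\ge M_n/(2M_n^*)$. The process $M_n$ is a positive martingale of mean one, and
$$\mathbb EM_n^2=\prod_{i\le n}\Big(1+\frac{\varepsilon_i^2}2\Big)\le\exp\Big(32\sum_{j\ge33}j^{-2}\Big)\le e.$$
Doob's inequality states that $\|M_n^*\|_2\le2\|M_n\|_2$. Combining it with Cauchy–Schwarz gives
$$1=(\mathbb EM_n)^2\le\mathbb E[M_n/M_n^*]\;\mathbb E[M_nM_n^*]\le2e\,\mathbb E[M_n/M_n^*].$$
Hence $\mathbb E[w_n\mid Y=1]\ge1/(4e)$. By (7), each depth from $2$ to $D$ contributes at least $1/(8e)>1/22$ to $\tau$. Depth one contributes $1$, so $\tau\ge D/22$.

**The second target.** Set every $\varepsilon_i$ to zero. The tree and the bound for post-order verifiers are unchanged. When $Y=1$, we now have $\Lambda(s_n)=1/2$ for every $n$. Thus RheoVerification has $\tau\ge D/4$. ∎

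### B.4 Optimality (Proof of Theorem 5)

For a history $h$, let $\nu_h$ be the law of $W$'s continued output if drafting stops at $h$. Its expected accepted length is then $\sum_{y\in S\setminus\{\varnothing\}}\nu_h(y)$.

**Step 1: $\nu$ is a martingale.** Let $\mathcal D_h$ follow the actions of $h$, stopping at $h$ or at the first draw that differs from $h$. Compare it with a drafter that behaves identically but takes one more action after $h$. The verifier is lossless for both, and their contributions away from $h$ agree. Since $h$ has positive probability, $\nu_h$ is the mean of the measures after the extra action. In particular, deterministic actions do not change $\nu$. This argument applies within either class of drafters in the theorem.

For part (b), take the extra action to be dropping $u$. Then $u$ becomes an exit word, so the unchanged measure on $[u]$ is a multiple of $P_u$. The remaining steps prove part (a).

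**Step 2: $W$ cannot take mass from an unopened node.** Let $y$ equal or extend a node that is unopened at $h$. Continue $\mathcal D_h$ with deterministic locks and openings that add the path to $y$, followed by $n$ complete levels below $y$. By Step 1,
$$\tau_W=\text{const}+n\Pr(h)\,\nu_h(y),$$
where the constant does not depend on $n$. The same formula holds for ShuntVerification, with $\mu_h$ and its own constant. Letting $n\to\infty$ gives
$$\nu_h(y)\ge\mu_h(y).\tag{10}$$

**Step 3: Equality on unopened nodes.** We prove by induction along $h$ that $\nu_h(x)=\mu_h(x)$ for every unopened node $x$. By (10), the two measures then agree on all of $[x]$. The claim holds initially, and locks and drops preserve it.

Consider an opening that extends $h$ to $h\xi$. For an unopened node $x\notin A$,
$$\nu_{h\xi}(x)\ge\mu_{h\xi}(x)=\mu_h(x)=\mathbb E\nu_{h\xi}(x),$$
so equality holds for every $\xi$. These nodes have total mass $1-w-d$. The new nodes therefore have total $\nu_{h\xi}$-mass at most $w+d$.

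By (5), a new node $x$ has $\mu_{h\xi}(x)=a_\xi(x)$. Put $\Delta_\xi(x)=\nu_{h\xi}(x)-a_\xi(x)$ for $x\in C(\xi)$, and $\Delta_\xi(x)=0$ otherwise. Then $\Delta\ge0$ by (10). The mass bound, Step 1 and (6) give
$$\sum_x\Delta_\xi(x)\le c_\xi,\qquad \mathbb E\Delta_\xi(x)\le g(x).$$
A positive $\Delta_\xi(x)$ would force both $c_\xi>0$ and $g(x)>0$, contradicting (5). This completes the induction.

**Step 4: Equal acceptance.** Fix an eager drafter and a nonempty word $y$, and define $\sigma$ as in Appendix B.1. On $\{y\in T\}$, the node $y$ is unopened at time $\sigma$. By optional stopping and Step 3,
$$\Pr(W\text{ accepts }y)=\mathbb E[\mathbf 1\{y\in T\}\nu_\sigma(y)]=\mathbb E[\mathbf 1\{y\in T\}\mu_\sigma(y)].$$
This equals (7). Summing over $y$ proves part (a). ∎

## Appendix C: Limitations

**No timing results.** We ran no model experiments. The acceptance guarantees concern one round and do not by themselves imply a wall-clock gain.

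**Cost and scope of transfers.** The expectations in Algorithm 1 are short sums for RheoSampling pools, but may be expensive for pools with many samples or Gumbel noise. A drafter that locks nothing in advance is verified losslessly, but receives no transfers below the root.

**Meaning of optimality.** Theorem 5 ranges over drafters of all sizes. A verifier designed for one known rule or budget may do better on it. In particular, we do not claim dominance over UniVer or Traversal Verification on static trees.
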